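# Reinforcement Learning in Drifting Model Classes: The Blessing of (Local) Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undiscounted reinforcement learning (RL) without resets, when the environment drifts inside an arbitrary class of Markov decision processes (MDPs) with variation $B$ over $T$ steps. We reduce this problem to a stationary one, that of learning the *local averages* of the class. Suppose these can be learned with regret $C\sqrt n$, bias spans are at most $D$, and the class has metric entropy $\Lambda$. Then dynamic regret $\tilde O((C^2\Lambda(1+DB))^{1/3}T^{2/3})$ is attainable without knowing $B$. The stationary learner need not be optimistic or robust to drift. The result covers every convex class of bounded diameter with $\sqrt n$ stationary regret. For long horizons, we prove a matching lower bound in all five parameters. If only the class itself is learnable, the regret can be of order $B^{1/4}T^{3/4}$.

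## 1. Introduction

A decision-maker (DM) controls a system, such as an inventory or a queue, whose structure she knows and whose parameters she does not. She faces three difficulties.

- **Drift:** The parameters move over time, subject to a variation budget.
- **No resets:** She must continue from whatever state her earlier actions produced.
- **Scale:** There are too many states or actions to estimate each transition separately.

Cheung, Simchi-Levi and Zhu (2020) treated the first two for tabular MDPs and obtained dynamic regret of order $B^{1/4}T^{3/4}$. They pointed out that data gathered under drift describe an *average* of past environments, which may lack a property shared by all of them. In their example the property is a small diameter, and their remedy is to widen the confidence regions.

Wei and Luo (2021) reached the optimal order $B^{1/3}T^{2/3}$. Their reduction requires a base algorithm that is already robust to small drift, so each new class needs its own robustness proof. We ask when stationary learnability is enough, and we show that the answer depends on these averages.

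| Setting | Requirement | Dynamic regret |
|---|---|---|
| Tabular (Cheung et al., 2020) | Widened optimism | $B^{1/4}T^{3/4}$ |
| Bandit, episodic or tabular (Wei and Luo, 2021) | A drift-robust optimistic learner | $B^{1/3}T^{2/3}$ |
| **Any class (Theorems 1, 2)** | **Local averages are learnable** | $B^{1/3}T^{2/3}$ |
| **Some classes (Theorem 3)** | **Only the class is learnable** | $\Omega(B^{1/4}T^{3/4})$ |

### 1.1 Summary of Main Contributions

- We derive the $B^{1/3}T^{2/3}$ rate from an expected regret bound in stationary environments (Theorem 1). The numbers of states and actions do not enter the bound.
- We remove the knowledge of $B$ (Theorem 2), through a bandit-over-RL scheme that avoids the usual $T^{3/4}$ overhead.
- We show that $(C^2\Lambda DB)^{1/3}T^{2/3}$ is the worst-case rate up to logarithms, including the entropy factor, and that the hypothesis on averages cannot be dropped (Theorem 3).

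The results are information-theoretic. Our policies come from a minimax argument, and we do not claim that they are computationally efficient.

## 2. Problem Formulation

### 2.1 Notations

For distributions on a finite set, let $\mathsf h^2(P,Q)=1-\sum_o\sqrt{P(o)Q(o)}$. The Hellinger distance $\mathsf h$ is a metric, and
$$\mathsf h^2\le \mathrm{TV}\le\sqrt2\,\mathsf h,\qquad \mathsf h^2\le \mathrm{KL}/2.$$
We write $\mathrm{Ent}$ for entropy and $I$ for mutual information. We take $T\ge4$ and $\iota=\ln T$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms.

### 2.2 Learning Protocol

**Model Primitives:** The sets of states, actions and outcomes are finite. An outcome specifies a reward $R\in[0,1]$, a next state $s'$, and possibly a side observation. A *model* $M$ assigns an outcome distribution $M(s,a)$ to each state-action pair. The DM knows a class $\mathcal M$ of models. At time $t$ she chooses $a_t$ in state $s_t$ and observes an outcome drawn from $M_t(s_t,a_t)$.

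**Exogeneity:** The unknown path $M_1,\dots,M_T\in\mathcal M$ is fixed in advance. Its variation is
$$B=\sum_{t<T}d(M_t,M_{t+1}),\qquad d(M,M')=\max_{s,a}\mathrm{TV}(M(s,a),M'(s,a)).$$
For Bernoulli rewards independent of the next state, $B\le B_r+B_p/2$ in the notation of Cheung et al. (2020). We fix a $T^{-2}$-net $\mathcal N\subseteq\mathcal M$ for $d$, and call $\Lambda=\ln(2T|\mathcal N|)$ the *entropy* of the class.

**Assumptions:** These involve a class $\mathcal M^+\supseteq\mathcal M$ and numbers $D\ge1$, $C\ge\sqrt D$ and $\beta\ge0$.

**Assumption 1 (span).** Each $M\in\mathcal M^+$ has a gain $\rho(M)$ and a bias function $\phi$ with values in $[0,D]$, such that $\rho(M)+\phi(s)=\max_a\mathbb E_{M(s,a)}[R+\phi(s')]$ for all $s$.

This holds when $M$ has diameter at most $D$ (Jaksch et al., 2010).

**Assumption 2 (stationary learnability).** Let $n\le T$ and $H\ge1$ be integers, and let $s$ be a state. Suppose that the model is fixed and that the state is *relocated* to $s$ at times $1,H+1,2H+1,\dots$. Then some learner achieves
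$$n\rho(M)-\mathbb E\sum_{t\le n}R_t\le C\sqrt n+D\lceil n/H\rceil\quad\text{for all }M\in\mathcal M^+.$$

Relocations occur only in this hypothesis. The drifting system is never reset.

**Assumption 3 (local convexity).** Let $\eta\le1/D$ and $Z\in\mathcal M$. Let $M$ be a convex combination of members of $\mathcal M$ within distance $\eta$ of $Z$. Then some $\tilde M\in\mathcal M^+$ satisfies $\mathsf h(M(s,a),\tilde M(s,a))\le\beta\eta$ for all $(s,a)$.

The main case is $\beta=0$, in which $\mathcal M^+$ contains all local averages. We set
$$\kappa=C^2\Lambda,\qquad \Gamma=D+(C+D)\beta,$$
and assume $\Gamma\le T$.

**Dynamic Regret:** As in Cheung et al. (2020), $\text{Dyn-Reg}_T=\sum_{t\le T}(\rho(M_t)-\mathbb E R_t)$.

For convex communicating classes, an ordinary regret bound gives all three assumptions.

**Proposition 1.** *Let $\mathcal M$ be convex, with diameters at most an integer $D_0\ge1$. Suppose that for each $n\le T$ and each initial state, some learner has expected regret at most $C_0\sqrt n$ in every member of $\mathcal M$. Then Assumptions 1–3 hold with $\mathcal M^+=\mathcal M$, $\beta=0$, $D=O(D_0)$ and $C=O(C_0+D_0\sqrt\Lambda)$.*

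The proof is in Appendix E. Convex classes arise whenever the outcome is a known function of $(s,a)$ and an exogenous input whose law ranges over a convex set. Inventory control with censored demand is an example.

**Remark 1.** The assumptions also cover the following cases.

- *Episodic classes.* With horizon $H_0$, any episodic learner with regret $C\sqrt n$ satisfies Assumption 2 with $D=2H_0$. It ignores the at most two incomplete episodes between relocations.
- *Tabular MDPs of diameter at most $D_0$.* Take $D=2D_0$ and let $\mathcal M^+$ consist of all models of diameter at most $D$. Under a fastest policy, the expected hitting time of a target in $Z$ decreases by $1$ per step on average. In any model within distance $1/D$ of $Z$, the same function decreases by at least $1/2$. So the diameter at most doubles, and $\beta=0$. Each relocation adds at most $D$ to the telescoping sum in the analysis of UCRL2. Here the specialized bound of Wei and Luo (2021) is better than ours in the numbers of states and actions.
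- *Factored models.* Suppose the outcome has $k$ conditionally independent coordinates, each governed by a kernel from its own convex set. Expand a local average around the product of the averaged factors. The linear terms vanish, leaving total variation at most $(1+4\eta)^k-1-4k\eta$. This is at most $(4k\eta)^2$ when $4k\eta\le1$, so Assumption 3 holds with $\beta=4k$.

## 3. Related Works

### 3.1 RL in Stationary MDPs

Jaksch et al. (2010) introduced UCRL2 for communicating MDPs. Foster et al. (2021) measure the difficulty of general episodic classes by the decision-estimation coefficient. Proposition 2 bounds a quantity of this type by running their lower-bound argument in reverse. Paying for regret with information is due to Russo and Van Roy (2016), and its combination with minimax duality to Bubeck et al. (2015).

### 3.2 RL in Non-Stationary MDPs

The closest works are Cheung et al. (2020) and Wei and Luo (2021). In the undiscounted setting, both treat tabular MDPs and both use confidence widening. Mao et al. (2021) prove a tabular lower bound of order $B^{1/3}T^{2/3}$. Gerogiannis et al. (2026) treat abrupt changes in tabular and linear episodic MDPs.

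Foster et al. (2022) and Chen and Rakhlin (2025) show that convex hulls govern changing environments with resets. Their hulls consist of mixtures of *trajectory laws*, which are generally not MDPs. We average one-step *kernels*, so the averaged object is again an MDP.

### 3.3 Non-Stationary Multi-Armed Bandits

Besbes et al. (2014) established the $B^{1/3}T^{2/3}$ rate for bandits. Wang (2022) derives dynamic regret bounds from adversarial guarantees, which are stronger than stationary ones. Min and Russo (2023) bound Bayesian dynamic regret by the entropy of a slowly changing target. We apply their idea at all scales at once, in the spirit of chained mutual information (Asadi et al., 2018).

## 4. Learning with Local Averages

### 4.1 Design Challenge: Averaged Kernels Do Not Give Averaged Trajectories

A drift of size $\eta$ changes the gain by $O(D\eta)$. It can nevertheless derail a stationary learner after $1/\eta$ steps, since the learner may rely on events of probability $\eta$. The $T^{2/3}$ rate requires tolerating this drift for about $1/\eta^2$ steps.

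Convexity suggests replacing nearby models by their average. But a mixture of MDPs behaves like the averaged MDP only for one step, because observations change the mixture weights. Over the $1/\eta$ steps needed to amortize a change of policy, the two trajectory laws can be far apart.

### 4.2 Design Overview

We first design a policy for a given prior on paths. The policy tries to identify the current model only to accuracy $\eta$, and it averages over finer detail.

The key observation is that this average moves only when the DM learns something about the finer detail. One nat of information at scale $\delta$ moves it by $O(\delta)$ in squared Hellinger distance. Drift supplies only about $\Lambda B/\delta$ nats at that scale. Every scale therefore contributes about $\Lambda B$ in total, however fine it is.

### 4.3 Policy Construction

Fix a horizon $n\le T$, an accuracy $\epsilon\in[C/\sqrt T,1]$, an initial state, and a finitely supported prior on paths. With the constant $c_1$ of Proposition 2, set
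$$\eta=\epsilon/\Gamma,\qquad H=\lceil D/\epsilon\rceil,\qquad\gamma=c_1C^2\iota/\epsilon .$$

#### 4.3.1 Tracking at All Scales

Let $\eta_k=2^{-k}\eta$ for $0\le k\le K$, where $K=O(\iota)$ is chosen so that $\eta_K\in[2T^{-2},4T^{-2})$. Define net points $Z_{k,t}$ lazily. If $t>1$ and $d(Z_{k,t-1},M_t)\le\eta_k$, put $Z_{k,t}=Z_{k,t-1}$. Otherwise let $Z_{k,t}$ be a net point nearest to $M_t$. The DM does not observe these points.

Between two updates at level $k$, the path moves by at least $\eta_k/2$. So there are at most $1+2B/\eta_k$ updates. Each is encoded in $\Lambda$ nats by its time, its net point, and a flag marking the last update. Writing $\Xi_k=(Z_{j,t})_{j\le k,\,t\le n}$ and $\bar B=\mathbb EB$, we get
$$\mathrm{Ent}(\Xi_k)\le\Lambda\,(k+1+4\bar B/\eta_k).\tag{1}$$

#### 4.3.2 Choosing a Plan

A *plan* $\pi$ is a deterministic history-dependent policy from the current state $s$, with a stopping time $\ell\in\{1,\dots,H\}$. There are finitely many plans. Let $P^\pi_M$ be the law of the stopped trajectory under a fixed model $M$.

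A *forecast* $Q$ is any rule giving the law of the next outcome from the past and the action. It induces laws $Q^\pi$. Given $Q$ and a finitely supported distribution $\nu$ on $\mathcal M^+$, define
$$\ell(\pi)=\mathbb E_{Q^\pi}\ell,\qquad \bar\rho=\max_\pi\frac{\mathbb E_{Q^\pi}\sum_{i\le\ell}R_i}{\ell(\pi)},\qquad g(\pi)=\mathbb E_{Q^\pi}\sum_{i\le\ell}(\bar\rho-R_i)\ge0,$$
$$v=\mathbb E_{M\sim\nu}(\rho(M)-\bar\rho)^+,\qquad J(\pi)=\mathbb E_{M\sim\nu}\,\mathsf h^2(P^\pi_M,Q^\pi).$$
Thus $g$ is the forecast cost of a plan, $v$ is the gain that might be missed, and $J$ is the evidence the plan collects.

**Proposition 2.** *There is an absolute constant $c_1$ such that, for all $s$, $Q$ and $\nu$, some plan satisfies*
$$g(\pi)+2v\,\ell(\pi)\le c_1\epsilon\,\ell(\pi)+\gamma J(\pi).\tag{2}$$

The proof, in Appendix B, is the only place where Assumption 2 is used.

**Algorithm 1 (Local Averaging).** Proceed in stages. At the first time $t$ of a stage, with history $\mathcal F$:

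1. For each possible value of $Z=Z_{0,t}$, form $M^Z=\mathbb E[M_t\mid\mathcal F,Z]$. Take the corresponding $\tilde M^Z\in\mathcal M^+$ from Assumption 3.
2. Let $\nu$ be the posterior law of $\tilde M^Z$, and let $Q$ be the posterior predictive forecast.
3. Execute a plan satisfying (2).

### 4.4 Performance Analysis: The Blessing of Convexity

Condition on the history at the start of a stage. Let $I_k$ be the mutual information between $\Xi_k$ and the stage's trajectory. Let $b$ be the variation of the path within the stage.

**Lemma 1.** *The executed plan satisfies*
$$J(\pi)\le I_0+20(K+2)\Big[(\beta^2\eta^2+2\eta_K)\,\ell(\pi)+H\,\mathbb Eb+H\sum_{k=1}^K\eta_{k-1}I_k\Big].$$

**Theorem 1.** *Under Assumptions 1–3, for each $n\le T$ and $\epsilon\in[C/\sqrt T,1]$ there is a policy $\Pi_{n,\epsilon}$ such that, for every initial state and every path of any variation $B$,*
$$\text{Dyn-Reg}_n\le O\Big(\iota^3\Big[\epsilon n+\frac{\kappa}{\epsilon}+\frac{\kappa\Gamma B}{\epsilon^2}\Big]\Big).\tag{3}$$
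*When $B$ is known, tuning $\epsilon$ gives*
$$\text{Dyn-Reg}_T\le\tilde O\big(C\sqrt{\Lambda T}+(C^2\Lambda\Gamma B)^{1/3}T^{2/3}\big).$$

*Proof Sketch.* Proposition 2 pays for regret with evidence, Lemma 1 converts evidence into information, and (1) bounds the total information. The minimax theorem then removes the prior. Appendix C gives complete proofs of the lemma and the theorem.

## 5. Bandit-over-RL with Shrinking Blocks: Towards Parameter-Free

Cheung et al. (2020) tune their learner with a bandit algorithm over blocks of length about $\sqrt T$, at a cost of order $T^{3/4}$. We make two changes. The master uses log-barrier mirror descent with the previous reward as a baseline, as in Bubeck et al. (2019). Its overhead then depends on how much consecutive block rewards differ. When these differences become large, we shorten the blocks.

Assume $\kappa\le T$, since otherwise the bound below is trivial. Let $\mathcal E=\{2^j(\kappa/T)^{1/3}:j\ge0\}\cap(0,1]$. Put $\psi(z)=z-1-\ln z$ and $\Psi(p,q)=\sum_{e\in\mathcal E}\psi(p(e)/q(e))$.

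**Algorithm 2.** Run phases $\epsilon\in\mathcal E$ in increasing order. In phase $\epsilon$, set $L=\lceil\kappa/\epsilon^2\rceil$ and $\bar R_0=0$, and let $p_1$ be uniform on $\mathcal E$. For blocks $i=1,2,\dots$:

1. If fewer than $L$ steps remain, act arbitrarily until time $T$.
2. Draw $e_i\sim p_i$ and run $\Pi_{L,e_i}$. Let $\bar R_i$ be its average reward, and let $y_i=\bar R_i-\bar R_{i-1}$.
3. Let $p_{i+1}$ maximize $\frac{y_i\,p(e_i)}{4p_i(e_i)}-\Psi(p,p_i)$ over distributions $p$.
4. End the phase if $\sum_{j\le i}y_j^2>c_2\iota^3T\epsilon/L$, where $c_2$ is a large absolute constant.

**Theorem 2.** *Under Assumptions 1–3, and without knowledge of $B$, Algorithm 2 satisfies*
$$\text{Dyn-Reg}_T\le O\big(\iota^4\,(C^2\Lambda(1+\Gamma B))^{1/3}\,T^{2/3}\big).$$

The proof is in Appendix D.

## 6. The Perils of Drift in General Classes

Balancing $CT/\sqrt W$ against $DBW$ over window lengths $W$ suggests the rate $(C^2DB)^{1/3}T^{2/3}$, with no entropy factor and no need for convexity. Both suggestions are false.

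**Theorem 3.** *Let $2\le D\le T$, $C\ge\sqrt D$ and $B>0$, and let $1\le m\le T$ be an integer.*

*(a) There is a class of two-state models of entropy $O(m\iota^2)$ whose entire convex hull has diameter at most $D$ and satisfies Assumption 2 with constant $O(C\iota^2)$. On some path of variation at most $B$, any given policy has*
$$\text{Dyn-Reg}_T=\Omega\big(\min\{T,\ (C^2mDB)^{1/3}T^{2/3},\ CB^{1/4}T^{3/4}\}\big).$$

*(b) There is a class of two-state models of entropy $O(\iota^2)$ and diameter at most $2$ that satisfies Assumption 2 with constant $O(C\iota)$. For this class the corresponding lower bound is $\Omega(\min\{T,CB^{1/4}T^{3/4}\})$.*

By (a), Theorems 1 and 2 with $\beta=0$ are sharp up to logarithms whenever $DB\ge1$, $T/B\ge(Dm/C)^4$, and their bound is below $T$.

The construction splits a key into parts, as in secret sharing (Shamir, 1979). It also exploits the fact that thresholds are easy to learn from i.i.d. data and hard to learn online (Littlestone, 1988).

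*Proof of (a).* Set
$$W=\Big\lceil\max\Big\{\Big(\frac{2T}B\Big)^{1/2},\Big(\frac{2CT}{DmB}\Big)^{2/3}\Big\}\Big\rceil,\qquad\delta=\min\{1,C/\sqrt W\},$$
$$k=\lceil\log_2(24T)\rceil,\qquad y=Tk(m+1),\qquad U=12T(y+1).$$

**The class.** A *secret* $\theta$ is a $k\times(m+1)$ array with entries in $\{1,\dots,U\}$. An action consists of a guess $\hat\theta$ and a set $Y\subseteq\{1,\dots,U\}$ of size at most $y$. The states are $0$ and $1$, and the reward equals the current state. For $1\le j\le m$, the model $M_{\theta,j}$ is defined as follows.

- State $1$ moves to $0$ with probability $1/D$. State $0$ moves to $1$ with probability $(1+\delta\mathbf 1[\hat\theta=\theta])/D$.
- Independently, with probability $1/W$, a message is sent. If $Y$ contains all entries of column $j$, the message *discloses* $\theta$. Otherwise it shows a uniformly random row index and the first $j$ entries of that row.

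The entropy is $O(m\iota^2)$, and every mixture has diameter at most $D$.

**Mixtures are learnable.** A mixture draws $(\theta,j)$ afresh at each step. Let $w(\theta)$ be the weight of $\theta$, and let $\theta^*$ maximize it. The learner puts every entry seen so far into $Y$, and guesses the secret disclosed most often.

Attach a uniformly random row index to every message, used or not. A message from $(\theta^*,j)$ discloses $\theta^*$ if each row index has appeared on an earlier message from some $(\theta^*,j')$ with $j'\ge j$. Consider the $r$-th message from $\theta^*$. By exchangeability, a given row fails this condition with probability at most
$$\mathbb E\,\frac1{1+\mathrm{Bin}(r-1,1/k)}\le\frac kr .$$
So among $N\ge1$ messages, at most $k^2(1+\ln N)$ in expectation come from $\theta^*$ without disclosing it.

The empirical frequencies of the secrets behind these messages have expected sup-norm error at most $N^{-1/2}$. Disclosure counts never exceed the true counts. Hence, given $N\ge0$ messages,
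$$\mathbb E[w(\theta^*)-w(\hat\theta)]=O(k^2/\sqrt{N+1}).$$
At time $t$ we have $N\sim\mathrm{Bin}(t-1,1/W)$, so $\mathbb E(N+1)^{-1/2}\le\sqrt{W/t}$. A guess falls short of the maximum in the Bellman equation by at most $\delta(w(\theta^*)-w(\hat\theta))$. The expected shortfalls sum to $O(k^2\delta\sqrt{Wn})=O(k^2C\sqrt n)$. Telescoping the bias adds at most $D\lceil n/H\rceil$, which proves Assumption 2.

**The path.** Divide time into periods of $W$ steps, and group these into epochs of $m$ periods. Draw a fresh uniform secret for each epoch, and use $M_{\theta,j}$ in its $j$-th period. The variation is at most $T/W^2+T\delta/(mWD)\le B$.

Compare an epoch with a *muted* version, in which guesses have no effect and messages never disclose. The two can be coupled to agree until the first *hit*, meaning an action with $\hat\theta=\theta$ or with $Y$ containing the current column.

In the muted epoch, entries not yet shown are uniform given the history. Column $m+1$ is never shown. The current column has an unshown entry unless $k$ messages have arrived in the current period. A given period has $k$ or more messages with probability at most $1/k!\le1/(12T)$. A hit therefore occurs in the epoch with probability at most
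$$\frac1{12}+\frac{T(y+1)}U=\frac16 .$$

**The regret.** Start in state $0$, and let $N_1$ be the expected time spent in state $1$. Downward moves cannot outnumber upward moves, so $N_1\le(T-N_1)+\delta T/6$. The expected reward is thus at most $T/2+\delta T/12$. Every model has gain $(1+\delta)/(2+\delta)\ge1/2+\delta/6$. The average regret over our random path is at least $\delta T/12$, which has the stated order.

*Proof of (b).* Use the same construction with $D=2$, $m=1$, $W=\lceil\sqrt{T/B}\,\rceil$ and $\delta=\min\{1,C/\sqrt W\}$. A model now consists of a secret $\theta\in\{1,\dots,U\}$ and an unrelated key $u\in\{1,\dots,U\}^k$. A message discloses $\theta$ if $Y$ contains every entry of $u$. Otherwise it shows a random pair $(i,u_i)$.

The entropy is $O(\iota^2)$. In a fixed model, the secret is disclosed after $O(k^2W)$ steps in expectation. The shortfalls therefore sum to $O(\delta\min\{n,k^2W\})=O(kC\sqrt n)$.

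For the path, draw $\theta$ once and redraw $u$ in every period. The variation is at most $T/W^2\le B$. Apply the muting argument to the whole horizon. It again gives regret at least $\delta T/12$. ∎

## 7. Conclusion

Stationary learnability of a class's local averages suffices for dynamic regret of order $B^{1/3}T^{2/3}$, with no resets and no knowledge of $B$. Stationary learnability of the class alone does not. Our sharpness statements concern the worst case over classes. Efficient implementations, and the best dependence on $\beta$, remain open.

## Appendix A. Supplementary Details about MDPs and Divergences

Let $M,M'\in\mathcal M^+$, and let $\phi$ be the bias of $M$. Since $R+\phi(s')\in[0,2D]$,
$$\mathbb E_{M'(s,a)}[R+\phi(s')]\le\rho(M)+2D\,d(M,M')+\phi(s).\tag{4}$$
Summing along an optimal trajectory of $M'$, and then exchanging the two models, gives
$$|\rho(M)-\rho(M')|\le2D\,d(M,M').\tag{5}$$

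Below, $\mathbb E_t$ conditions on the past and on $(s_t,a_t)$.

**Lemma 2.** *Consider $n$ steps, forming $m$ segments separated by relocations. Suppose $\rho\in[0,1]$, $\phi$ takes values in $[0,D]$, and $\Delta_t:=\rho+\phi(s_t)-\mathbb E_t[R_t+\phi(s'_t)]\ge0$ for all $t$. Then*
$$\mathbb E\sum_{t\le n}\Delta_t\le\mathbb E\sum_{t\le n}(\rho-R_t)+Dm,\qquad\mathbb E\max_{t\le n}\Big|\sum_{i\le t}(R_i-\rho+\Delta_i)\Big|=O(\sqrt{Dn}+Dm).$$

*Proof.* Let $\xi_t=R_t+\phi(s_t')-\mathbb E_t[R_t+\phi(s'_t)]$. Then $R_t-\rho+\Delta_t=\xi_t+\phi(s_t)-\phi(s'_t)$. The partial sums of the last difference are at most $Dm$ in absolute value. This proves the first claim.

Since $\phi(s_t)-\mathbb E_t\phi(s'_t)\le1+\Delta_t$,
$$\mathrm{Var}_t\,\phi(s'_t)\le\mathbb E_t\phi(s'_t)^2-\phi(s_t)^2+2D(1+\Delta_t).$$
Summing and using the first claim gives $\mathbb E\sum_t\xi_t^2=O(Dn+D^2m)$. Doob's inequality finishes the proof. ∎

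The next inequality goes back to Jayram (2009). We include a short proof.

**Lemma 3.** *Let $P,Q$ be laws of a finite sequence, with conditional laws $P_i,Q_i$ for the $i$-th term. Then $\mathsf h^2(P,Q)\le10\Sigma$, where $\Sigma=\mathbb E_Q\sum_i\mathsf h^2(P_i,Q_i)$.*

*Proof.* Work under $Q$. Let $U_i$ be the square root of the likelihood ratio of the first $i$ terms. Its conditional mean is $U_{i-1}(1-\mathsf h^2(P_i,Q_i))$, and $U_i^2$ is a supermartingale.

Let $\sigma$ be the first index with $U_i>2$, or the last index if there is none. Then $1-\mathbb EU_\sigma\le2\Sigma$, and so $\mathbb E(U_\sigma-1)^2\le4\Sigma$. Since $u\le2(u-1)^2$ for $u>2$, we get $\mathbb E[U_\sigma;U_\sigma>2]\le8\Sigma$. Hence
$$1-\mathsf h^2(P,Q)\ge\mathbb E[U_\sigma;U_\sigma\le2]\ge1-10\Sigma.\qquad∎$$

**Lemma 4 (Cohen et al., 1993).** *If any two rows of a stochastic matrix $A$ are within total variation $\delta$, then $\mathrm{KL}(pA\|qA)\le\delta\,\mathrm{KL}(p\|q)$ for all distributions $p,q$.*

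## Appendix B. Proof of Proposition 2

Let $c_0\ge2$ be a large absolute constant, and let $c_1=7200c_0^2$. If $v\le2c_0\epsilon$, a plan with $g(\pi)=0$ satisfies (2). Assume from now on that $v>2c_0\epsilon$.

**Choosing a scale.** Let $G_x=\{M:\rho(M)\ge\bar\rho+x\}$. We have $\int_{v/2}^1\nu(G_x)\,dx\ge v/2$ and $\ln(2/v)\le\iota$. So some $x\in[v/2,1]$ satisfies
$$\nu(G_x)\ge\frac v{2x\iota}\ge\frac\epsilon{x\iota}.$$
Put $N=\lceil(c_0C/x)^2\rceil$, $m=\lceil N/H\rceil$ and $a=Nx/2\ge1$. Since $x>c_0\epsilon$, we have $N\le T$. Using $C^2\ge D$,
$$\sqrt{DN}\le C\sqrt N\le Nx/c_0,\qquad Dm\le N\epsilon+D\le2Nx/c_0.\tag{6}$$

**A thought experiment.** Run the learner of Assumption 2 with horizon $N$, with relocation to $s$ every $H$ steps. Let $Y_t=\sum_{i\le t}(R_i-\bar\rho)$. Stop at the first time $\tau$ with $|Y_\tau|\ge a$, or at time $N$. Given the learner's random seed and the earlier segments, the $j$-th segment follows a plan $\pi_j$.

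Let $\mathbb P_M$ be the law of the experiment under $M$. Let $\mathbb Q$ be its law when each segment is instead drawn from $Q^{\pi_j}$.

**Under $\mathbb Q$.** Since $g\ge0$ and $Y_\tau\ge-a-1$,
$$0\le\mathbb E_{\mathbb Q}\sum_jg(\pi_j)=-\mathbb E_{\mathbb Q}Y_\tau\le a+1.\tag{7}$$
In particular, $\mathbb Q(Y_\tau\ge a)\le(a+1)/(2a+1)\le2/3$.

**Under $M\in G_x$.** Apply Lemma 2 to the unstopped run, with the gain and bias of $M$. Together with Assumption 2 and (6), it gives
$$\mathbb E\max_{t\le N}\Big|\sum_{i\le t}(R_i-\rho(M))\Big|=O(Nx/c_0).$$
For $c_0$ large, this maximum is below $a$ with probability at least $5/6$. In that event $Y_t>-a$ for all $t$, and $Y_N>Nx-a=a$. Thus $\mathbb P_M(Y_\tau\ge a)\ge5/6$.

**Comparison.** For $M\in G_x$, the two laws differ by at least $1/6$ in total variation, so $\mathsf h^2(\mathbb P_M,\mathbb Q)\ge1/72$. Apply Lemma 3 to the sequence of segments and average over $\nu$. This yields
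$$\gamma\,\mathbb E_{\mathbb Q}\sum_jJ(\pi_j)\ge\frac{\gamma\epsilon}{720x\iota}=\frac{10c_0^2C^2}x.$$
On the other hand, (7) and $v\le2x$ give
$$\mathbb E_{\mathbb Q}\sum_j\big[g(\pi_j)+2v\ell(\pi_j)\big]\le a+1+2vN\le5Nx\le\frac{10c_0^2C^2}x.$$
So some plan used in the experiment has $g(\pi)+2v\ell(\pi)\le\gamma J(\pi)$. ∎

## Appendix C. Proof of Theorem 1

Extend each path constantly beyond time $n$, and let the last stage run to completion. This changes the regret by at most $H$.

### C.1 Proof of Lemma 1

Condition on the history $\mathcal F$ at the first time $t$ of the stage. Let $Q^Z$ be the law of the stage's trajectory given $Z$. Its average over $Z$ is $Q^\pi$, and $Z$ is a function of $\Xi_0$. Therefore
$$\mathbb E\,\mathsf h^2(Q^Z,Q^\pi)\le I_0/2,\qquad J(\pi)\le I_0+2\,\mathbb E\,\mathsf h^2(P^\pi_{\tilde M^Z},Q^Z).\tag{8}$$

Let $u$ be a time in the stage, with history $\mathcal F_u$. Under $Q^Z$, the outcome at time $u$ is drawn from the kernel $\bar M_u=\mathbb E[M_u\mid\mathcal F_u,Z]$. Evaluate all kernels at $(s_u,a_u)$. Lemma 3 gives
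$$\mathbb E\,\mathsf h^2(P^\pi_{\tilde M^Z},Q^Z)\le10\,\mathbb E\sum_u\mathsf h^2(\tilde M^Z,\bar M_u).\tag{9}$$

**A chain of kernels.** Fix $\mathcal F_u$ and $Z$. Let $\mu$ be the posterior on paths given $(\mathcal F,Z)$, and let $\mu'\ll\mu$ be the posterior given $(\mathcal F_u,Z)$. Define
$$\zeta_k=(Z_{0,t},\dots,Z_{k,t}),\qquad A_k=\mathbb E_\mu[M_t\mid\zeta_k],\qquad N_k=\mathbb E_{\mu'}A_k.$$
Let $\mathrm{KL}_k(u)$ be the divergence of the law of $\zeta_k$ under $\mu'$ from its law under $\mu$. We bound the $K+2$ links of the chain $\tilde M^Z,N_0,\dots,N_K,\bar M_u$.

- Since $N_0=M^Z$, we have $\mathsf h^2(\tilde M^Z,N_0)\le\beta^2\eta^2$.
- Fix $k\ge1$ and a value of $\zeta_{k-1}$. All possible values of $A_k$ lie within $\eta_{k-1}$ of $Z_{k-1,t}$. So Lemma 4 applies, with $\delta=2\eta_{k-1}$, to the channel $Z_{k,t}\mapsto A_k$. Its output is $A_{k-1}$ when the input has its conditional law under $\mu$, and $\mathbb E_{\mu'}[A_k\mid\zeta_{k-1}]$ when the input has its conditional law under $\mu'$. Average over $\zeta_{k-1}\sim\mu'$. Convexity and the chain rule for $\mathrm{KL}$ give
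$$\mathsf h^2(N_k,N_{k-1})\le\tfrac12\mathrm{KL}(N_k\|N_{k-1})\le\eta_{k-1}\mathrm{KL}_k(u).$$
- Both $A_K$ and $M_t$ lie within $\eta_K$ of $Z_{K,t}$. Since $\mathsf h^2\le\mathrm{TV}$,
$$\mathsf h^2(N_K,\bar M_u)\le2\eta_K+\mathbb E_{\mu'}d(M_t,M_u).$$

By the triangle and Cauchy–Schwarz inequalities, $\mathsf h^2(\tilde M^Z,\bar M_u)$ is at most $K+2$ times the sum of these bounds.

**Summing over the stage.** Whether $u$ belongs to the stage is determined by $\mathcal F_u$. The expectation of $\mathrm{KL}_k(u)$ on this event is at most the mutual information, given $Z$, between $\zeta_k$ and the stage's trajectory truncated before $u$. That is at most $I_k$, because $\zeta_k$ includes $Z$ and is a function of $\Xi_k$.

There are at most $H$ values of $u$, and $d(M_t,M_u)\le b$ within the stage. Substituting into (9) and (8) proves the lemma. ∎

### C.2 Finalizing the Proof

**One stage.** Within a stage, $d(M_u,\tilde M^Z)\le b+2\eta+\sqrt2\beta\eta$. By (5),
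$$\rho(M_u)\le\rho(\tilde M^Z)+2Db+4\epsilon.$$
The inequality $p\le2q+2(\sqrt p-\sqrt q)^2$ gives $\mathbb E[\ell\mid Z]\le2\ell(\pi)+4H\,\mathsf h^2(Q^Z,Q^\pi)$. With (8),
$$\mathbb E\big[\ell\,(\rho(\tilde M^Z)-\bar\rho)^+\big]\le2v\ell(\pi)+2HI_0.$$
By (2), the conditional expected regret of the stage is at most
$$(c_1+4)\epsilon\,\ell(\pi)+\gamma J(\pi)+2HI_0+2DH\,\mathbb Eb.\tag{10}$$

**All stages.** The stage lengths sum to at most $n+H$, and the variations $b$ sum to at most $B$. By the chain rule, the expected sum of $I_k$ over stages is at most $\mathrm{Ent}(\Xi_k)$. By (1),
$$\sum_{k=1}^K\eta_{k-1}\mathrm{Ent}(\Xi_k)\le\Lambda(6\eta+8K\bar B).$$
Also $H\le2/\eta$ and $\eta_K(n+H)=O(1)$. Lemma 1 therefore gives
$$\mathbb E\sum_{\text{stages}}J(\pi)=O\big(\iota\beta^2\eta^2(n+H)+\iota^2\Lambda(1+\bar B/\eta)\big).$$
Now sum (10), using $C\beta\eta\le\epsilon$ and $D\le H\le2C^2/\epsilon$. The Bayesian regret satisfies (3) with $\bar B$ in place of $B$.

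**Removing the prior.** Write that bound as $\alpha+\lambda\bar B$. Consider the zero-sum game in which the DM picks a deterministic policy, nature picks a path, and the payoff is the regret minus $\lambda B$. The payoff is bounded, and the DM has finitely many pure strategies. Against every finitely supported prior she can hold the payoff to $\alpha$. By the minimax theorem, one randomized policy does so against every path. This proves (3).

For the last claim, take $\epsilon=\max\{(\kappa/T)^{1/2},(\kappa\Gamma B/T)^{1/3}\}$. If this exceeds $1$, the claim is trivial. ∎

## Appendix D. Proof of Theorem 2

Let $\epsilon^*$ be the smallest element of $\mathcal E$ that is at least $(\kappa(1+\Gamma B)/T)^{1/3}$. If there is none, the claim is trivial. In every phase, $L\le2\kappa/\epsilon^2\le2T\epsilon$. For $c_2\ge2$, the test in step 4 cannot be triggered in the last phase.

Condition on the start of phase $\epsilon$. Let $V=\sum_iy_i^2$, and let $G$ be the expected regret of its complete blocks. An incomplete block costs at most $L$.

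**The master.** Let $\hat y_i(e)=y_i\mathbf 1[e=e_i]/p_i(e)$. For any positive distribution $q$, the optimality condition for $p_{i+1}$ gives
$$\tfrac14\langle q-p_{i+1},\hat y_i\rangle=\Psi(q,p_i)-\Psi(q,p_{i+1})-\Psi(p_{i+1},p_i).$$
For $|w|\le1/4$ we have $\sup_z\{w(z-1)-\psi(z)\}=-w-\ln(1-w)\le w^2$. Hence
$$\langle q-p_i,\hat y_i\rangle\le4\Psi(q,p_i)-4\Psi(q,p_{i+1})+y_i^2/4.$$
The conditional mean of $\hat y_i(e)$ is the expected average reward of $\Pi_{L,e}$ from the current state, minus a baseline common to all $e$.

Take $e=\max\{\epsilon,\epsilon^*\}$ and $q=(1-1/T)\mathbf 1_e+p_1/T$. Then $\Psi(q,p_1)\le|\mathcal E|\ln T=O(\iota^2)$. We have $\kappa/e\le eL$ and $\kappa\Gamma B/e^2\le Te$. Applying (3) to each block and summing until the phase ends gives
$$G\le O(\iota^3Te)+L\,\mathbb EV/4,\tag{11}$$
with a constant independent of $c_2$. By the stopping rule, $LV\le c_2\iota^3T\epsilon+L$. So $G=O(\iota^3Te)$.

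**Phases with $\epsilon\ge\epsilon^*$ are rarely left.** Let $\rho_i$ be the average of $\rho(M_t)$ over block $i$, and let $B_i$ be the variation within it. By (5), $\sum_i|\rho_{i+1}-\rho_i|\le2DB$. Since $y_i^2\le|y_i|$,
$$V\le1+2DB+2\sum_i(\rho_i-\bar R_i)+4\sum_i(\bar R_i-\rho_i)^+.$$

Let $M$ be the first model in block $i$. By (4), Lemma 2 applies with the bias of $M$ and $\rho=\rho(M)+2DB_i$, provided $\rho\le1$. If $\rho>1$, then $\bar R_i\le\rho$ trivially. In both cases, given the past,
$$L\,\mathbb E(\bar R_i-\rho_i)^+\le4DLB_i+O(\sqrt{DL}+D).$$
Now $D\le\kappa\le\epsilon^2L$ and $DLB\le2T\epsilon$. It follows that $L\,\mathbb EV\le2G+O(T\epsilon)$.

Combining this with (11) gives $L\,\mathbb EV=O(\iota^3T\epsilon)$, again with a constant independent of $c_2$. For $c_2$ large, Markov's inequality shows that the test in step 4 is triggered with probability at most $1/4$.

**Total regret.** The $O(\iota)$ phases up to $\epsilon^*$ cost $O(\iota^3T\epsilon^*)$ each. Phase $2^j\epsilon^*$ is reached with probability at most $4^{-j}$, and then costs $O(\iota^3T2^j\epsilon^*)$. The total is $O(\iota^4T\epsilon^*)$. ∎

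## Appendix E. Proof of Proposition 1

Only Assumption 2 needs proof. It suffices to treat $M\in\mathcal N$. Indeed, by (5) and a step-by-step coupling, moving $M$ by $T^{-2}$ changes the regret of any policy by $O(D_0)$. By the minimax theorem, it then suffices to bound the regret under each prior on $\mathcal N$.

Let $m=\lceil n/H\rceil$. After each relocation, pause the given learner, steer back to the state where it paused, and resume it. The learner sees an initial part of an ordinary trajectory. Its gaps $\Delta_t$ are nonnegative, so its expected regret on this part is at most $C_0\sqrt n+2D_0$. Every other step costs at most $1$.

Steering consists of attempts of at most $2D_0$ steps. If fewer than $2D_0$ steps remain in the segment, act arbitrarily until it ends. Each attempt follows a fastest policy to the target under the posterior mean model $\bar M$ at its start. By convexity $\bar M\in\mathcal M$, so under $\bar M$ the attempt succeeds with probability at least $1/2$.

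Call an attempt *good* if its success probability under the predictive law $Q$ is at least $1/4$. There are at most $m$ successes, so there are at most $4m$ good attempts in expectation.

For any other attempt, Pinsker's inequality gives $\mathrm{KL}(Q\|P_{\bar M})\ge1/8$. By data processing, each step contributes to this divergence at most the expected divergence of the current posterior from the posterior at the start of the attempt. Hence
$$\mathrm{KL}(Q\|P_{\bar M})\le2D_0\,I(M;\text{attempt}).$$
The total information is at most $\Lambda$, so there are at most $16D_0\Lambda$ such attempts in expectation. Their expected total duration is at most $\min\{n,32D_0^2\Lambda\}\le6D_0\sqrt{\Lambda n}$.

The regret is therefore at most $(C_0+6D_0\sqrt\Lambda)\sqrt n+O(D_0m)$. ∎
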